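# Frozen Inducing Points: Precomputation at a Dimension-Free Price for Squared Exponential and Matérn Priors with Lengthscales Bounded Below

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Gaussian process regression with $N$ datapoints and $M$ features costs $O(NM^2)$ per hyperparameter update. Integrated Fourier features reduce this to $O(M^3)$ by keeping the basis functions fixed, but use a grid whose size is exponential in the input dimension $D$. We ask how much must be paid for a fixed basis, measuring error by the expected squared distance between the latent function and its approximation at the training inputs.

Suppose a shortest admissible lengthscale is given in each dimension. For any distinct inputs in any dimension, we construct $4M$ basis functions which serve every admissible squared exponential kernel. Their error is at most 12 times the least error that $M$ features can achieve at the shortest lengthscales. After a polynomial time precomputation, each update costs $O(M^2D+M^3)$. The same holds for isotropic and tensor product Matérn kernels and, with an extra logarithmic factor, for anisotropic ones.

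We also prove lower bounds. For the squared exponential kernel and $m\ge M$ fixed basis functions, the worst case loss has exact order $(m+1)/(m+1-M)$. For spectral mixture kernels with free frequencies, the price can be exponential in $D$.

## 1 Introduction

Learning the hyperparameters of a Gaussian process (GP) requires many evaluations of the log marginal likelihood. Sparse variational regression (SGPR; Titsias, 2009) makes each of them linear in the number of datapoints $N$. The linear cost remains because the basis functions change with the hyperparameters, so their Gram matrix over the data must be rebuilt at every step. With a fixed basis it is built once.

Cheema & Rasmussen (2024) obtain this saving for a broad class of stationary kernels with integrated Fourier features (IFF). Their basis is a grid of sinusoids, sized according to the shortest lengthscale that the model is expected to need. The grid grows exponentially with the dimension $D$, and they expect SGPR to be preferable from about four dimensions onwards. They also point out that spherical harmonic features, which avoid a tensor grid, lose the saving once a lengthscale is learnt for each dimension.

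Some high dimensional datasets need many features under any method. The relevant question is therefore a relative one. If SGPR does well on a dataset with $M$ features that adapt to the hyperparameters, how many fixed features are needed? A large penalty seems plausible, since the leading eigenvectors of the kernel matrix then form a $D$-parameter family.

We show that for several standard kernels the penalty is an absolute constant. The construction is to compute the interpolation weights of a set of inducing points at the shortest admissible lengthscales, and never to update them.

Section 2 sets up the error measure and Section 3 discusses earlier work. Section 4 gives the construction and its guarantees, and Section 5 the lower bounds. Our contributions are as follows.

- For any distinct inputs in any dimension, $4M$ frozen inducing points serve all squared exponential, isotropic Matérn or tensor product Matérn kernels with lengthscales bounded below by those of a reference kernel of the same type. The error is within a factor 12 of the best rank $M$ error for the reference (Corollary 4.5).
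- With an extra logarithmic factor, still free of $D$, a Matérn reference also serves anisotropic Matérn kernels, and all stationary kernels with a corresponding polynomial bound on the spectral tail (Theorem 4.6).
- For the squared exponential kernel we find the worst case price of $m$ fixed features, up to an absolute constant, for every $m\ge M$ (Theorem 5.1). We also exhibit families of kernels with no dimension-free price (Theorem 5.2).

## 2 Background

Let $x_1,\dots,x_N\in\mathbb R^D$ be distinct, and consider the model
$$f\sim\mathcal{GP}(0,k),\qquad y=\mathfrak f+\rho,\qquad \rho\sim\mathcal N(0,\sigma^2I),\tag{1}$$
where $\mathfrak f=(f(x_n))_n$ has covariance matrix $K$. The log marginal likelihood is $\mathcal L=\log\mathcal N(y\mid0,K+\sigma^2I)$. We take $k(x,x)=1$ throughout. A signal variance multiplies our errors and their benchmarks equally, and does not affect the construction.

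We write $\circ$ for the entrywise product, $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean and operator norms, and $h=x-x'$. Eigenvalues $\lambda_j$ are in decreasing order, and
$$\tau_M(K)=\sum_{j>M}\lambda_j(K),\qquad d_\lambda(K)=\operatorname{tr}K(K+\lambda I)^{-1}\le M+\frac{\tau_M(K)}\lambda .\tag{2}$$

An approximation with $m$ features consists of a vector $u$ of $m$ linear functionals of $f$ and a matrix $W\in\mathbb R^{N\times m}$ of basis functions. Replacing $\mathfrak f$ by $Wu$ in the likelihood gives an approximate posterior $q(f)$ and the objective
$$\mathfrak F=\log\mathcal N(y\mid0,\;WK_{uu}W^\top+\sigma^2I),\tag{3}$$
where $K_{uu}$ is the covariance of $u$. The basis is *fixed* for a family of kernels if all of them use the same $W$. The *error* is
$$t=\mathbb E\|\mathfrak f-Wu\|^2 .$$
The following standard facts, proved in Appendix A, show what $t$ controls.

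**Lemma 2.1.** *Let $P$ be the orthogonal projector onto the columns of $W$.*

1. *For $y$ drawn from (1),*
$$\mathbb E[\mathcal L-\mathfrak F]+\mathbb E\,D_{KL}\big(p(f\mid y)\,\|\,q(f)\big)=\frac t{2\sigma^2},$$
*and both terms on the left are nonnegative.*
2. *For every $y$, $\;|\mathcal L-\mathfrak F|\le(\sqrt t/\sigma)\,(N+\|y\|^2/\sigma^2)$.*
3. *$t\ge\operatorname{tr}(I-P)K\ge\tau_m(K)$.*

SGPR takes $W=K_{\mathfrak fu}K_{uu}^{-1}$. Then $t$ is the usual trace term, and the variational bound is $\mathcal F=\mathfrak F-t/2\sigma^2$. As in Burt et al. (2020), every choice of $M$ inducing features therefore satisfies
$$\mathbb E[\mathcal L-\mathcal F]\ge\frac{\tau_M(K)}{2\sigma^2}.\tag{4}$$
This makes $\tau_M$ our benchmark.

## 3 Related Work

**Fixed bases.** Exact variational methods with a fixed basis use sinusoids or B-splines for products of Matérn kernels (Hensman et al., 2018; Cunningham et al., 2023), or spherical harmonics (Dutordoir et al., 2020). IFF, Gauss–Legendre features (Shustin & Avron, 2022) and equispaced Fourier features (Barnett et al., 2023) support more kernels through numerical approximation. Their guarantees are for tensor grids.

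Kressner et al. (2020) select common pivots for a parametric kernel matrix, but each update still depends on $N$. Khan & Saibaba (2024) remove that dependence by compressing a Chebyshev grid in tensor train form. We know of no earlier fixed basis whose size and error are bounded by dimension-free constant multiples of the optimum on the given inputs.

The form $WK_{uu}W^\top$ with fixed interpolation weights is that of Wilson & Nickisch (2015), and Yadav et al. (2021) exploit it for precomputation. Both interpolate locally on a grid. What we add is a different choice of weights and its analysis.

**Comparing lengthscales.** Let $K$ and $R$ be squared exponential kernel matrices with lengthscales $\ell_d\ge\ell_{0,d}$ respectively. Comparing spectral densities gives $K\preceq\prod_d(\ell_d/\ell_{0,d})\,R$ (see, for example, Bull, 2011). This factor is exponential in $D$, and is infinite when an input is switched off.

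The closest dimension-free result is due to Vybíral (2020): an $n\times n$ correlation matrix $B$ satisfies $B\circ B\succeq\mathbf 1\mathbf 1^\top/n$. On $n$ points it gives $K\preceq nR$, so *each* eigenvalue of $KR^{-1}$ is at most $n$. Lemma 4.3 shows that their *sum* is at most $n$. This strengthening is what turns a loss proportional to the number of features into a constant.

**Tools.** Our proofs use Choi's (1974) inequality for unital positive maps. The device of applying an operator Jensen inequality and then passing to the adjoint map appears in the entropy bounds of Buscemi et al. (2016). We also use a known determinantal identity (see Mutný et al., 2020) and the barrier method of Batson et al. (2012), which Ravichandran (2020) applied to principal submatrices. We prove the versions that we need.

## 4 Frozen Inducing Points

Choose a positive definite $N\times N$ *reference matrix* $R$, usually the kernel matrix at the shortest admissible lengthscales. Choose a set $Z\subseteq\{1,\dots,N\}$ of $m$ inducing points. For every kernel $k$, put
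$$u=\mathfrak f_Z,\qquad W=R_{:,Z}R_{ZZ}^{-1}.\tag{5}$$
Only $K_{uu}=K_{ZZ}$ depends on $k$. Once $W^\top W$, $W^\top y$ and $y^\top y$ are stored, evaluating (3) takes $m^2$ kernel evaluations and $O(m^3)$ further operations (Appendix A). For the kernels of Theorem 4.4 this is $O(m^2D+m^3)$.

### 4.1 Convergence

We make one assumption relating a kernel to the reference.

**A1.** For a constant $\kappa$ and every $T\subseteq\{1,\dots,N\}$,
$$\operatorname{tr}\big(K_{TT}R_{TT}^{-1}\big)\le\kappa|T| .$$

That is, if a draw from $k$ is interpolated at $|T|$ points using the reference kernel, the expected squared RKHS norm of the interpolant is at most $\kappa|T|$. The assumption is linear in $K$, so it is preserved under mixtures of kernels.

Our first result holds for any inducing points. Let
$$E=R_{Z^cZ^c}-R_{Z^cZ}R_{ZZ}^{-1}R_{ZZ^c}$$
be the residual covariance under the reference. Its trace is the SGPR trace term for $R$.

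**Theorem 4.1.** *Under A1, for any $Z$ with $1\le m<N$ elements, the approximation (5) satisfies*
$$t\le\kappa\Big(\sqrt{\operatorname{tr}E}+\sqrt{m\|E\|}\Big)^2 .$$

The right hand side depends on $k$ only through $\kappa$. One computation with the reference therefore bounds the error for a whole family. A suitable choice of $Z$ makes both terms comparable to the benchmark.

**Theorem 4.2.** *Let $1\le M<m\le N$ and $\gamma=(1-\sqrt{M/m})^{-1}$. There is a set $Z$ of $m$ points, computable from $R$, $M$ and $m$ in $O(mN^3)$ operations, such that every kernel satisfying A1 has*
$$t\le\kappa\,(\gamma+\sqrt\gamma)^2\,\tau_M(R).$$
*In particular, $m=4M$ gives $t\le12\kappa\,\tau_M(R)$.*

*Proof sketch for both theorems.* Averaging A1 over a determinantal random subset turns it into an inequality with a ridge parameter. Optimising that parameter gives Theorem 4.1. A barrier argument then selects $Z$ with $\operatorname{tr}E\le\gamma\tau_M(R)$ and $m\|E\|\le\gamma^2\tau_M(R)$. Full proofs are in Appendix B.

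### 4.2 Covariance functions in any dimension

It remains to verify A1 with a constant that does not grow with $D$. The next lemma is the main step.

**Lemma 4.3.** *Let $K,B,C$ be positive semidefinite, with $B$ of unit diagonal. If $R=B\circ C$ is positive definite and $K\circ B\preceq\kappa C$, then A1 holds. In particular, A1 holds with $\kappa=1$ whenever $R=K\circ B\circ B$ is positive definite.*

*Proof.* The hypotheses pass to principal submatrices, so it suffices to treat $T=\{1,\dots,N\}$. Let $C_\epsilon=C+\epsilon I$ with $\epsilon>0$. By the Schur product theorem,
$$\begin{pmatrix}C_\epsilon&I\\I&C_\epsilon^{-1}\end{pmatrix}\circ\begin{pmatrix}B&B\\B&B\end{pmatrix}=\begin{pmatrix}R+\epsilon I&I\\I&C_\epsilon^{-1}\circ B\end{pmatrix}\succeq0 .$$
Taking a Schur complement gives $(R+\epsilon I)^{-1}\preceq C_\epsilon^{-1}\circ B$. Hence
$$\operatorname{tr}K(R+\epsilon I)^{-1}\le\operatorname{tr}K(C_\epsilon^{-1}\circ B)=\operatorname{tr}(K\circ B)C_\epsilon^{-1}\le\kappa\operatorname{tr}CC_\epsilon^{-1}\le\kappa N .$$
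Let $\epsilon\to0$. For the last statement, take $C=K\circ B$. ∎

Write $\mathcal M_\nu(a)=2^{1-\nu}a^\nu\mathsf K_\nu(a)/\Gamma(\nu)$ for the Matérn function, where $\mathsf K_\nu$ is the modified Bessel function. We absorb the customary factor $\sqrt{2\nu}$ into the lengthscale.

**Theorem 4.4.** *For any distinct inputs in any dimension, A1 holds with $\kappa=1$ in each case below. The reference $R$ is the kernel matrix at the parameters with subscript $0$.*

- **(a)** *$k(h)=\exp(-h^\top\Sigma h/2)$, with $0\preceq\Sigma\preceq\Sigma_0$ and $\Sigma_0\succ0$.*
- **(b)** *$k(h)=\mathcal M_\nu(\|h\|/\ell)$, with $\ell\ge\ell_0>0$ and $\nu\ge\nu_0>0$.*
- **(c)** *$k(h)=\prod_d\mathcal M_{\nu_d}(|h_d|/\ell_d)$, with $\ell_d\ge\ell_{0,d}>0$ and $\nu_d\ge\nu_{0,d}>0$.*

*Proof.* By Lemma 4.3, it suffices to write the reference kernel as $kb^2$ with $b$ a correlation function. In (a), take $b(h)=\exp(-h^\top(\Sigma_0-\Sigma)h/4)$. For (b), the factor $b$ is given in Appendix C. For (c), multiply the one dimensional factors from (b). ∎

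Case (a) allows a separate lengthscale in each dimension, including infinite ones, as well as learnt rotations and projections. Through mixtures it also covers additive models.

In each case the reference is the hardest member of its family. Indeed, by Bochner's theorem $R=K\circ B\circ B$ is an average of conjugates of $K$ by diagonal unitary matrices. Since $\tau_M$ is concave, $\tau_M(K)\le\tau_M(R)$. So $\tau_M(R)$ is exactly the best error that $M$ fully adaptive features can guarantee over the family.

**Corollary 4.5.** *Take any one of the families in Theorem 4.4, any $N$ distinct inputs, and $1\le M\le N/4$. There is one set of $4M$ frozen inducing points such that $t\le12\tau_M(R)$ for every kernel in the family and every mixture of such kernels.*

*For $y$ drawn from (1) with any such kernel, $\mathbb E[\mathcal L-\mathfrak F]\le6\tau_M(R)/\sigma^2$. This is at most 12 times the expected gap of any $M$-feature SGPR for the reference kernel with the same noise variance.*

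*Proof.* Combine Theorems 4.2 and 4.4, Lemma 2.1 and (4). ∎

**Remark.** Any bound on $\tau_M(R)$ now applies to a fixed basis. For example, take $\Sigma_0=I$ and inputs on a curve of length $L$. There are $M$ points on the curve within distance $L/2M$ of all the inputs, so $\tau_M(R)\le NL^2/4M^2$. The expected gap is then at most $3NL^2/(2\sigma^2M^2)$. This is the $M=O(\sqrt N)$ rate stated for IFF with this kernel, with a constant independent of $D$. The grid in the analysis of IFF has at least $2^D$ nodes.

Other kernels need not divide a reference in this way. We can still treat them by adding jitter and paying a logarithm. Let $g_v(h)=\exp(-v\|h\|^2/2)$.

**Theorem 4.6.** *Let $\pi$ be a probability measure on $(0,\infty)$, let $K_0$ be the kernel matrix of $k_0=\int g_v\,d\pi(v)$, and let $R=K_0+\eta I$ with $\eta>0$. Suppose*
$$k(h)=\mathbb E\big[\cos(\omega^\top h)\exp(-h^\top\Sigma h/2)\big]$$
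*for a random vector $\omega$ and a random matrix $\Sigma\succeq0$, and put $V=\|\omega\omega^\top+\Sigma\|$. If, for some $\beta\ge1$,*
$$\mathbb P(V\ge v)\le\beta\,\pi([v,\infty))\quad\text{for all }v>0,$$
*then A1 holds with $\kappa=5\beta\log(1+1/\eta)$. If $\omega=0$ almost surely, the factor 5 can be dropped.*

The proof is in Appendix C. Choosing $\eta=\tau_M(K_0)/N$ gives $\tau_M(R)\le2\tau_M(K_0)$. There are two main applications.

**Anisotropic radial kernels.** Matérn and rational quadratic kernels have the form of $k_0$. If $k(h)=k_0(Ah)$ with $\|A\|\le1$, take $\omega=0$ and $\Sigma=vA^\top A$ with $v\sim\pi$, so that $\beta=1$. One set of $4M$ frozen points then gives, for all such $A$,
$$t\le24\,\tau_M(K_0)\log\Big(1+\frac N{\tau_M(K_0)}\Big).$$

**Spectral tail bounds.** Suppose $k$ is stationary, and its spectral measure satisfies $\mathbb P(\|\omega\|\ge a)\le\beta_0a^{-q}$ for all $a>0$. In one dimension this is the tail assumption of Cheema & Rasmussen (2024). Take $\Sigma=0$ and $k_0(h)=\mathcal M_{q/2}(\|h\|)$. Then $\pi$ is the law of $1/\chi^2_q$, so $\pi([v,\infty))\ge c_q\min(1,v^{-q/2})$ for some $c_q>0$. Theorem 4.6 applies with $\beta$ depending only on $\beta_0$ and $q$, and no spectral density is needed. The benchmark here is that of the Matérn reference, which may be much rougher than $k$ when $D$ is large.

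### 4.3 Choosing the approximation parameters

**Choosing $R$.** As with IFF, one must decide how short the lengthscales may become. The decision can be provisional, since the guarantees remain valid until the optimiser crosses the bound. Only then need the precomputation be repeated. Adding jitter to $R$ preserves A1.

**Choosing $Z$.** The selection in Theorem 4.2 is too slow for large $N$, but there is a linear time alternative. Given $\lambda$, the algorithm of Musco & Musco (2017) returns, with any fixed success probability, $m=O(d_\lambda(R)\log d_\lambda(R))$ points with $\|E\|\le\lambda$. It uses $O(Nm)$ kernel evaluations and $O(Nm^2)$ further operations.

Take $\lambda=\tau_M(R)/M$ with $M\ge2$, so that $d_\lambda(R)\le2M$ by (2). Padded with zeros, $E$ satisfies $E\preceq R$, and so $\operatorname{tr}E\le M\lambda+\tau_M(R)$. Theorem 4.1 then gives
$$m=O(M\log M),\qquad t=O(\kappa\,\tau_M(R)\log M).$$
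The whole precomputation has the same order of cost as one step of SGPR with $m$ points.

### 4.4 Limitations

Our bounds are relative to the reference. If its eigenvalues decay slowly, as they can when all of many lengthscales are short, the bounds say little. Theorem 5.2(b) shows that one cannot in general compete with adaptive features on a smaller set of lengthscales instead.

Like the IFF objective, $\mathfrak F$ is not a lower bound on $\mathcal L$. The constant factor comparison of objectives is in expectation under the model. For arbitrary $y$ we have only the weaker bound of Lemma 2.1(2), although it holds simultaneously over the family. The posterior divergence in Lemma 2.1 is in the opposite direction to the variational one. We report no experiments.

## 5 Lower Bounds

### 5.1 The exact price of a fixed basis

The construction uses more than $M$ features. This is necessary even if only two isotropic lengthscales are in question. With exactly $M$ fixed features, the error can be larger than the adaptive error by a factor of order $M$.

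**Theorem 5.1.** *Let $1\le M\le m$.*

**(a)** *If $m<N$, let $W$ consist of $m$ leading orthonormal eigenvectors of $R$, and let $u=W^\top\mathfrak f$. Then every kernel satisfying A1 has*
$$t\le2\kappa\,\frac{m+1}{m+1-M}\,\tau_M(R).$$

**(b)** *There are a dimension $D$ and $N>m$ distinct inputs in $\mathbb R^D$ with the following property. Let $R$ and $K$ be the isotropic squared exponential kernel matrices with lengthscales $1$ and $2$. For every $W$ with $m$ columns, one of these two kernels has, for every choice of $u$,*
$$t\ge\frac1{60}\,\frac{m+1}{m+1-M}\,\tau_M(R).$$

So for the squared exponential family, the worst case price over all datasets and dimensions is $\Theta\big((m+1)/(m+1-M)\big)$. The same expression is the price of using columns in place of eigenvectors for a single matrix (Guruswami & Sinop, 2012).

Forming $K_{uu}$ in (a) involves all $N$ points. This can be avoided by replacing $\mathfrak f$ in the definition of $u$ by its approximation from $\min(4M,N)$ frozen points. By orthogonality, that adds at most $12\kappa\tau_M(R)$ to the error, which leaves its order unchanged.

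*Proof sketch.* Part (a) follows from the ridge form of A1. For (b), consider a small regular simplex together with its centre. The least eigenvector of the kernel matrix is a discrete Laplacian plus a multiple of the function value, and the multiple depends on the lengthscale. In high dimension this combination nearly vanishes, because $\|\omega\|^2$ concentrates under the spectral measure. No single multiple works for two lengthscales. The details are in Appendix D.

### 5.2 Families with no dimension-free price

Some restriction on the kernels is also necessary.

**Theorem 5.2.** *Let the inputs be $\{0,1\}^D$, so that $N=2^D$.*

**(a)** *Each kernel $\cos(\omega^\top h)$ with $\omega\in\{0,\pi\}^D$ has a kernel matrix of rank one. Every $W$ with $m$ columns has $t\ge N-m$ for one of them.*

**(b)** *Let $1\le s\le D/2$. Consider the squared exponential kernels with $s$ lengthscales equal to $\ell$ and the others infinite. Each has a kernel matrix of rank $2^s$. If $\ell$ is small enough, every $W$ with $m\le\frac18\binom D{\lceil s/2\rceil}$ columns has $t\ge N/4$ for one of them.*

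*Proof.* By Lemma 2.1(3), the largest error over a family is at least $\tau_m(\bar K)$, for any average $\bar K$ of its kernel matrices. For $A\subseteq\{1,\dots,D\}$, let $\chi_A(x)=(-1)^{\sum_{d\in A}x_d}$. These vectors are orthogonal, with squared norm $N$.

In (a), the kernel matrices are the $\chi_A\chi_A^\top$. Their average is $I$.

In (b), let $S$ be the set of dimensions with finite lengthscale. As $\ell\to0$, the kernel matrix tends to $2^{-s}\sum_{A\subseteq S}\chi_A\chi_A^\top$. The average of these limits over $S$ has eigenvalues $Np_A$, where $p$ is the law of a uniform subset of a uniform $S$. The sets with $s/2\le|A|\le s$ have total probability at least $1/2$. By symmetry, each has $p_A\le1/\binom D{|A|}\le1/\binom D{\lceil s/2\rceil}$. So $\tau_m(\bar K)\ge3N/8$ in the limit, and continuity finishes the proof. ∎

Multiplying the kernels in (a) by a squared exponential with a long enough lengthscale changes their matrices arbitrarily little. The results are spectral mixture kernels with smooth spectral densities, centred at frequencies that are bounded in each coordinate. IFF is intended to support such kernels, and no fixed basis can do so without an exponential dependence on $D$.

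**Remark.** Both lower bounds are proved for $\operatorname{tr}(I-P)K$, and at small noise they transfer to the objective. Whichever positive semidefinite matrix is used for $K_{uu}$ in (3), Appendix A shows that
$$\mathbb E[\mathcal L-\mathfrak F]\ge\frac{\operatorname{tr}(I-P)K}{2\sigma^2}-\frac N2\log(1+\sigma^{-2}).\tag{6}$$

## 6 Conclusions

For squared exponential, isotropic Matérn and tensor product Matérn priors with lengthscales bounded below, a fixed basis is within absolute constants of the best guarantee available to adaptive features. This holds on every dataset and in every dimension. A constant factor of oversampling is necessary, and free frequencies can force an exponential price.

Two questions remain open. We do not know whether the logarithm in Theorem 4.6 is needed for anisotropic Matérn kernels. Nor do we know whether the constant factors of Theorem 4.2 can be achieved with a precomputation that is linear in $N$.

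## A Computation

Store $G=W^\top W$, $\bar y=W^\top y$ and $y^\top y$. At each step, factorise $K_{uu}=LL^\top$ and form $H=I+\sigma^{-2}L^\top GL$. The Woodbury and determinant identities give
$$\mathfrak F=-\frac N2\log(2\pi\sigma^2)-\frac12\log\det H-\frac{y^\top y}{2\sigma^2}+\frac{\bar y^\top LH^{-1}L^\top\bar y}{2\sigma^4}.$$
The approximate posterior is $q(f)=\int p(f\mid u)q(u)\,du$, with
$$q(u)=\mathcal N\big(\sigma^{-2}LH^{-1}L^\top\bar y,\;LH^{-1}L^\top\big).$$
Neither expression involves an array of length $N$.

**Proof of Lemma 2.1.**

(1) The exact and approximate joint laws of $(f,y)$ have the same marginal for $f$. Their KL divergence is therefore $\mathbb E\|\mathfrak f-Wu\|^2/2\sigma^2$. Applying the chain rule with $y$ first splits it into the two stated divergences.

(2) Let $\epsilon=\sqrt t/\sigma$. For any vector $a$, the standard deviations of $a^\top(\mathfrak f+\rho)$ and $a^\top(Wu+\rho)$ differ by at most $\sqrt t\|a\|$, and both are at least $\sigma\|a\|$. So each of the two covariance matrices is at most $(1+\epsilon)^2$ times the other. Their log determinants differ by at most $2N\epsilon$. The quadratic forms of their inverses at $y$ differ by at most $(1-(1+\epsilon)^{-2})\|y\|^2/\sigma^2\le2\epsilon\|y\|^2/\sigma^2$.

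(3) We have $\|\mathfrak f-Wu\|\ge\|(I-P)\mathfrak f\|$. Moreover, $\tau_m(K)$ is the minimum of $\operatorname{tr}(I-P)K$ over projectors of rank at most $m$. ∎

**Proof of (6).** The left side is a KL divergence, which cannot increase when $y$ is replaced by $(I-P)y$. After that replacement it equals
$$\frac12\sum_{i=1}^N\Big(\frac{\mu_i}{\sigma^2}-\log\big(1+\frac{\mu_i}{\sigma^2}\big)\Big),$$
where the $\mu_i$ are the eigenvalues of $(I-P)K(I-P)$. Their mean is at most 1. Apply Jensen's inequality to the logarithms. ∎

## B Convergence

**Lemma B.1.** *Let $A\succ0$, $\tilde A\succeq0$ and $a\ge0$. If $\operatorname{tr}(\tilde A_{SS}A_{SS}^{-1})\le\kappa(a+|S|)$ for all $S$, then for every $\lambda>0$,*
$$\operatorname{tr}\tilde A(A+\lambda I)^{-1}\le\kappa\big(a+d_\lambda(A)\big).$$

*Proof.* Expand in principal minors:
$$\det\big(I+\lambda^{-1}(A+\epsilon\tilde A)\big)=\sum_S\lambda^{-|S|}\det(A+\epsilon\tilde A)_{SS}.$$
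The logarithmic derivative at $\epsilon=0$ is
$$\operatorname{tr}\tilde A(A+\lambda I)^{-1}=\sum_Sp_S\operatorname{tr}(\tilde A_{SS}A_{SS}^{-1}),$$
where $p_S\propto\lambda^{-|S|}\det A_{SS}$ are probabilities. The same identity with $\tilde A=A$ gives $\sum_Sp_S|S|=d_\lambda(A)$. Now apply the hypothesis to each term. ∎

**Proof of Theorem 4.1.** The residual $e=\mathfrak f-Wu$ vanishes on $Z$. Let $\tilde E$ be its covariance on $Z^c$ under $k$, so that $t=\operatorname{tr}\tilde E$.

Take $S\subseteq Z^c$ and $T=Z\cup S$. The invertible change of variables $\mathfrak f_T\mapsto(u,e_S)$ acts on $K_{TT}$ and $R_{TT}$ by the same congruence, so it preserves $\operatorname{tr}(K_{TT}R_{TT}^{-1})$. It makes $R_{TT}$ block diagonal, with blocks $R_{ZZ}$ and $E_{SS}$. By A1,
$$\operatorname{tr}(K_{ZZ}R_{ZZ}^{-1})+\operatorname{tr}(\tilde E_{SS}E_{SS}^{-1})\le\kappa(m+|S|).$$
The first term is nonnegative, so Lemma B.1 applies with $a=m$. Since $I\preceq(\|E\|+\lambda)(E+\lambda I)^{-1}$ and $d_\lambda(E)\le\operatorname{tr}E/\lambda$,
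$$t\le\kappa\,(\|E\|+\lambda)\Big(m+\frac{\operatorname{tr}E}\lambda\Big).$$
Take $\lambda=\sqrt{\|E\|\operatorname{tr}E/m}$. ∎

**Lemma B.2.** *Let $\lambda>0$ and $\phi\ge\operatorname{tr}(R^{-1}+\lambda^{-1}I)^{-1}$, and put $b_j=j/\phi-1/\lambda$. For each $0\le j<N$ there is a set $Z$ of size $j$ such that $A=(R^{-1})_{Z^cZ^c}$ satisfies*
$$A\succ b_jI,\qquad\operatorname{tr}(A-b_jI)^{-1}\le\phi .$$

*Proof.* The case $j=0$ is the hypothesis. Suppose the claim holds for some $j\le N-2$. The matrix $(A-b_jI)^{-1}$ has at least two positive eigenvalues, with sum at most $\phi$, so each is less than $\phi$. Hence $A\succ b_{j+1}I$.

Let $H=(A-b_{j+1}I)^{-1}$, with eigenvalues $\mu_i$. The eigenvalues of $(A-b_jI)^{-1}$ are then $\mu_i/(1+\mu_i/\phi)$. By Cauchy–Schwarz,
$$(\operatorname{tr}H)^2\le\sum_i\frac{\mu_i}{1+\mu_i/\phi}\;\sum_i\mu_i(1+\mu_i/\phi)\le\phi\operatorname{tr}H+\operatorname{tr}H^2 .$$
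Delete row and column $n$ from $A-b_{j+1}I$. The result is positive definite, and by block inversion its inverse has trace $\operatorname{tr}H-(H^2)_{nn}/H_{nn}$. Choose $n$ to maximise $(H^2)_{nn}/H_{nn}$. This ratio is at least $\operatorname{tr}H^2/\operatorname{tr}H$, so the new trace is at most $\phi$. Add $n$ to $Z$. ∎

**Proof of Theorem 4.2.** If $m=N$ then $t=0$. Otherwise write $\tau=\tau_M(R)>0$, and set
$$\lambda=(\gamma-1)\tau/M,\qquad\phi=\gamma\tau .$$
These values are admissible in Lemma B.2, because
$$\operatorname{tr}(R^{-1}+\lambda^{-1}I)^{-1}\le\sum_j\min(\lambda,\lambda_j(R))\le M\lambda+\tau=\phi .$$
Since $M=m(\gamma-1)^2/\gamma^2$, we have $b_m=m/(\gamma^2\tau)>0$.

Take $Z$ from the lemma with $j=m$. By block inversion $E=A^{-1}$, so
$$\operatorname{tr}E\le\phi=\gamma\tau,\qquad m\|E\|\le m/b_m=\gamma^2\tau .$$
Theorem 4.1 gives the bound. For $m=4M$ we have $\gamma=2$ and $(2+\sqrt2)^2<12$. Each of the $m$ selection steps costs $O(N^3)$. ∎

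## C Covariance functions

**The Matérn factor in Theorem 4.4.** For fixed $\nu$, this is the classical self-decomposability of the Student distribution (Halgreen, 1979). We derive the form we need from two published identities. Let $H_\nu=J_\nu^2+Y_\nu^2$, where $J_\nu$ and $Y_\nu$ are the Bessel functions. For $\nu,a,w>0$,
$$\frac{\mathsf K_{\nu-1}(a)}{a\,\mathsf K_\nu(a)}=\frac4{\pi^2}\int_0^\infty\frac{dw}{w(a^2+w^2)H_\nu(w)}$$
(Grosswald, 1976; Ismail, 1977), and
$$H_\nu(w)=\frac8{\pi^2}\int_0^\infty\mathsf K_0(2w\sinh s)\cosh(2\nu s)\,ds$$
(Nicholson's formula; Watson, 1944, §13.73).

We have $-(\log\mathcal M_\nu)'=\mathsf K_{\nu-1}/\mathsf K_\nu$ and $\mathcal M_\nu(0)=1$. Integrating the first identity and rescaling $w$ gives
$$-\log\mathcal M_\nu(\|h\|/\ell)=\frac2{\pi^2}\int_0^\infty\log\Big(1+\frac{\|h\|^2}{w^2}\Big)\frac{dw}{w\,H_\nu(w/\ell)} .$$
By the second identity, $H_\nu(w)$ increases with $\nu$ and decreases with $w$. So $H_\nu(w/\ell)\ge H_{\nu_0}(w/\ell_0)$. If $k_0$ is the reference kernel, then $\psi=\log(k/k_0)$ is therefore a nonnegative mixture of the functions
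$$\log\Big(1+\frac{\|h\|^2}{w^2}\Big)=\int_0^\infty\big(1-e^{-v\|h\|^2}\big)e^{-vw^2}\,\frac{dv}v .$$
These are conditionally negative definite in every dimension and vanish at zero. By Schoenberg's theorem, $b=e^{-\psi/2}$ is a correlation function, and $k_0=kb^2$. ∎

**Proof of Theorem 4.6.** Write $\bar\pi(v)=\pi([v,\infty))$, and let $G_v$ be the kernel matrix of $g_v$.

*Step 1: one component and one scale.* Let $(\omega,\Sigma)$ be deterministic, and let $v\ge V$ with $v>0$. Then $\Delta=vI-\omega\omega^\top-\Sigma\succeq0$. With $s=\omega^\top h$, define the correlation functions
$$a=e^{-h^\top(\Sigma+\Delta/2)h/2},\qquad b=e^{-s^2/10-h^\top\Delta h/4},\qquad c=e^{-2s^2/5}\,a .$$
They satisfy $bc=g_v$ and $kb=\cos(s)\,e^{-s^2/10}\,a$.

The function $\cos(s)e^{-s^2/10}$ is the characteristic function of an equal mixture of $\mathcal N(\pm1,1/5)$, and $e^{-2s^2/5}$ is that of $\mathcal N(0,4/5)$. Moreover,
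$$\frac{\mathcal N(\xi\mid\pm1,1/5)}{\mathcal N(\xi\mid0,4/5)}=2\exp\Big(\tfrac58\xi^2-\tfrac52(\xi\mp1)^2\Big)\le2e^{5/6}<5 .$$
So $5c-kb$ is a positive semidefinite kernel. By Lemma 4.3, A1 holds for the reference $G_v$ with constant 5. If $\omega=0$, Theorem 4.4(a) gives constant 1.

*Step 2: one component and the full reference.* A1 also holds for the reference $I$ with constant 1, since $K$ has unit diagonal. Now
$$R\succeq\int_{[V,\infty)}G_v\,d\pi(v)+\eta I=(\bar\pi(V)+\eta)\,\bar G,$$
where $\bar G$ is an average of $I$ and matrices $G_v$ with $v\ge V$. The map $A\mapsto\operatorname{tr}(K_{TT}A_{TT}^{-1})$ is convex and decreasing on positive definite matrices. Hence A1 holds for $R$ with constant $5/(\bar\pi(V)+\eta)$.

*Step 3: averaging over components.* By linearity, the random mixture satisfies A1 with constant $5\,\mathbb E[1/(\bar\pi(V)+\eta)]$. For $0<p<1$, the set $\{v:\bar\pi(v)\le p\}$ is a half-line in $(0,\infty)$, and each of its points has $\mathbb P(V\ge v)\le\beta p$. So $\mathbb P(\bar\pi(V)\le p)\le\beta p$, and
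$$\begin{aligned}
\mathbb E\frac1{\bar\pi(V)+\eta}&=\frac1{1+\eta}+\int_0^1\frac{\mathbb P(\bar\pi(V)\le p)}{(p+\eta)^2}\,dp\\
&\le\beta\Big(\frac1{1+\eta}+\int_0^1\frac{p\,dp}{(p+\eta)^2}\Big)=\beta\log(1+1/\eta).
\end{aligned}$$
If $\omega=0$ almost surely, 5 is replaced by 1 throughout. ∎

## D Proof of Theorem 5.1

Put $r=m+1-M$, so that $(m+1)/(m+1-M)=1+M/r$.

**Part (a).** Let $\tau=\tau_M(R)$ and $\lambda=\tau/M$. Then $\lambda_{m+1}(R)\le\tau/r$, and $d_\lambda(R)\le2M$ by (2). With $P=WW^\top$, we have $I-P\preceq(\lambda_{m+1}(R)+\lambda)(R+\lambda I)^{-1}$. Lemma B.1 with $a=0$ gives
$$t=\operatorname{tr}(I-P)K\le\Big(\frac\tau r+\frac\tau M\Big)2\kappa M=2\kappa\Big(1+\frac Mr\Big)\tau .$$

**Part (b).** Let $\bar K=(R+K)/2$. By Lemma 2.1(3), the larger of the two errors is at least $\tau_m(\bar K)$. It therefore suffices to find inputs with
$$\frac{\tau_m(\bar K)}{\tau_M(R)}>\frac1{60}\Big(1+\frac Mr\Big).\tag{7}$$

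Suppose first that $M<4r$, and take $2m$ points whose separations tend to infinity. Both matrices tend to $I$, so the left side tends to $m/(2m-M)>1/2$. The right side is less than $1/12$.

Now suppose $M\ge4r$, and define $D\ge1$ by $D+1=\lfloor M/2r\rfloor$.

*One cluster.* Take the origin together with the $D+1$ vertices of a regular simplex centred there, with squared radius $\epsilon$. The squared edge length is $2\epsilon(1+1/D)$. Consider the kernel $\mathbb E\,e^{-s\|h\|^2/2}$ for a random $s$. Taking $s=1$ gives $R$, and taking $s$ uniform on $\{1,1/4\}$ gives $\bar K$. The centre–vertex and vertex–vertex covariances are
$$a=\mathbb E\,e^{-s\epsilon/2},\qquad b=\mathbb E\,e^{-s\epsilon(1+1/D)} .$$

Vectors that are supported on the vertices and sum to zero give the eigenvalue $1-b=\Theta(\epsilon)$, with multiplicity $D$. The other two eigenvalues are those of
$$\begin{pmatrix}1&a\sqrt{D+1}\\a\sqrt{D+1}&1+Db\end{pmatrix}.$$
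As $\epsilon\to0$, the larger tends to $D+2$. With $s_j=\mathbb Es^j$,
$$a^2=1-s_1\epsilon+\frac{s_1^2+s_2}4\epsilon^2+O(\epsilon^3),$$
$$1+Db=(D+1)\Big(1-s_1\epsilon+\frac{D+1}{2D}s_2\epsilon^2\Big)+O(\epsilon^3).$$
The determinant is therefore
$$1+Db-(D+1)a^2=\frac{D+1}{2D}\Big(s_2+\frac D2\operatorname{Var}s\Big)\epsilon^2+O(\epsilon^3).$$

For small $\epsilon$, the least eigenvalue of the cluster thus comes from this $2\times2$ matrix. Call it $\mu$ for $R$ and $\bar\mu$ for $\bar K$. For $\bar K$ we have $s_2=17/32$ and $\operatorname{Var}s=9/64$, so
$$\lim_{\epsilon\to0}\frac{\bar\mu}\mu=\frac{68+9D}{128}>\frac{D+3}{15}.$$
Fix $\epsilon$ small enough that $\bar\mu/\mu>(D+3)/15$.

*The dataset.* Take $2r$ translated copies of the cluster and $M-2r(D+1)$ single points, so that $N=M+2r$. Let the distances between these groups tend to infinity. In the limit both matrices are block diagonal, and the least eigenvalue of each has multiplicity at least $2r$. Since $N-M=2r$ and $N-m=r+1\le2r$,
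$$\frac{\tau_m(\bar K)}{\tau_M(R)}\to\frac{(r+1)\bar\mu}{2r\mu}>\frac{D+3}{30}>\frac1{30}\Big(1+\frac M{2r}\Big)>\frac1{60}\Big(1+\frac Mr\Big).$$
The inequality is strict, so (7) holds at some finite separation. ∎
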